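\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\finf}{f_{\rm inf}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{The Sample Complexity of Stochastic Second-Order Methods\\ with Sublinear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample complexity lower bound is proved for a class of methods that contains the second-order TRish algorithm of Curtis and Shi, sub-sampled Newton methods, and stochastic cubic regularization. A method in the class may use any randomized step rule that does not read the coordinates of the iterate, and it passes $M$ bits from each iteration to the next. It may sample gradients with bounded variance anywhere. Within distance $\Delta$ of the iterate, it may also sample Hessians, higher derivatives, and function differences with arbitrarily small positive error. Suppose that the first $q$ derivatives of the objective are Lipschitz continuous, $\Delta$ is at most a small multiple of $1/\eps$, and $M=o(n)$ in dimension $n$. Then, for large $n$, finding a point with gradient norm at most $\eps$ requires $\Omega(\eps^{-3}/\max\{\eps^{1/q},\Delta\})$ samples in the worst case. For $\Delta=0$ and $q\in\{1,2\}$, this gives $\eps^{-4}$ and $\eps^{-7/2}$, which are the rates of methods that use no Hessians. For sufficiently accurate estimates, the bound is attained when $\Delta=0$ and, if $q\le2$, over a range of radii. With $\Ocal(n\log(1/\eps))$ bits, the two rates improve to $\Ocal(\eps^{-3})$ and, for Hessian errors of order $\eps$, to $\Ocal(\eps^{-2})$. An analogous separation in the condition number is proved under the Polyak--\L{}ojasiewicz condition for methods confined to a bounded set.
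\end{abstract}

\section{Introduction}

Many stochastic second-order methods follow one pattern. They sample a gradient and a Hessian at the current iterate, compute a step from the resulting model, and discard the model. The second-order TRish algorithm of Curtis and Shi~\cite{CurtShi19} is of this kind. It is designed for the \emph{fully stochastic} regime, in which gradient estimates are only known to be unbiased with bounded variance. Its aim is to bring the advantages of Newton trust region methods into that regime. Yet the guarantees proved for it there are no better than those of the stochastic gradient method (SG). A Newton-like complexity bound is obtained in~\cite{CurtShi19} only when the gradient estimates are almost exact.

This leaves open whether the limitation lies in the analysis, in the particular step rule, or in the pattern itself. Existing lower bounds do not decide the matter, since stochastic Hessians are known to be useful. They reduce the number of samples needed to reach $\|\nabla f(x)\|\le\eps$ from order $\eps^{-4}$ to order $\eps^{-3}$~\cite{Arje20,Sale22}. However, the methods that achieve this use the Hessian to carry a gradient estimate from one iterate to the next.

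In this paper, we show that the limitation lies in the pattern. We consider all methods that pass at most $M$ bits between iterations and whose step rule does not read the coordinates of the iterate. Batch sizes may be adaptive, steps may have any length, and computation within an iteration is unrestricted. Estimates of the Hessian and of higher derivatives have error at most $\tau$, where $\tau>0$ may be as small as one likes. If $M$ is sublinear in the dimension $n$ and these estimates are taken at the iterates, then they do not improve on the worst-case rates of gradient-only methods. Storing one vector, in finite precision, is enough to improve on those rates. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Setting & Goal & $o(n)$ bits & $n$ times a logarithm\\
\hline
$L_1$-Lipschitz gradient, $\tau\le L_1$ & $\|\nabla f\|\le\eps$ & $\Theta(\eps^{-4})$ & $\Ocal(\eps^{-3})$\\
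also Lipschitz Hessian, $\tau\le\eps$ & $\|\nabla f\|\le\eps$ & $\Theta(\eps^{-7/2})$ & $\Ocal(\eps^{-2})$\\
$L_1$-Lipschitz gradient, PL, $\tau\le L_1$ & gap from $20\eps$ to $\eps$ & $\Theta(\kappa\nu)$ & $\Ocal(\nu+\kappa\sqrt\nu)$\\
\hline
\end{tabular}
\caption{Sample complexity in high dimension when Hessians are sampled at the iterates. In the last row, $c$ is the Polyak--\L{}ojasiewicz (PL) constant, $\sigma^2$ is the gradient variance, $\kappa=L_1/c$ and $\nu=\sigma^2/(c\eps)$ are large, and the lower bound is for methods confined to a ball whose radius does not depend on $n$.}
\label{tab}
\end{table}

We also allow a method to explore a trust region of radius $\Delta$ before it discards what it has learned. This covers acceptance tests and inner loops. For objectives with an $L_1$-Lipschitz gradient and initial optimality gap $\delta_f$, we find that the sample complexity with sublinear memory is
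\[
\Theta\left(\frac{\delta_f\,\sigma^2}{\eps^3\max\{\eps/L_1,\Delta\}}\right)\quad\text{for $0\le\Delta\le\sigma/L_1$, $0<\tau\le L_1$, and small $\eps$.}
\]
Thus, in this range, the gain from second-order information is determined by the distance over which a method is able to combine it.

\section{Literature Review}

SG needs $\Ocal(\eps^{-4})$ samples when the gradient is Lipschitz continuous~\cite{GhadLan13}, and this is optimal among gradient-only methods~\cite{Arje23}. With a Lipschitz Hessian, gradient-only methods attain $\Ocal(\eps^{-7/2})$~\cite{CutkMeht20}. The work closest to ours is that of Arjevani et al.~\cite{Arje20}. For zero-respecting algorithms, they prove an $\Omega(\eps^{-7/2})$ bound without Hessians and an $\Omega(\eps^{-3})$ bound with noisy Hessians, and they give a method that attains the latter. Recent results for second-order stationarity can be found in~\cite{Chen26}. None of these bounds restricts memory. Drori and Shamir~\cite{DrorSham20} prove lower bounds for a restricted class, namely variants of SG.

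Methods that build a new second-order model in each iteration include TRish~\cite{CurtShi19}, which extends~\cite{CurtScheShi19}, sub-sampled cubic regularization~\cite{KohlLucc17,Trip18}, and methods based on random models~\cite{CartSche18,ChenMeniSche18}. Up to logarithms, the method in~\cite{Trip18} needs $\Ocal(\eps^{-7/2})$ samples. Our results show that this exponent cannot be improved by changing the model, the subproblem solver, or the sampling rule at the iterate. Methods that keep running estimates include those in~\cite{Arje20,TranCutk21,Sale22,Chay24,Frad25}. The method with memory that we analyze is adapted from these, and we claim no novelty for its design.

Trade-offs between memory and oracle complexity have been studied for convex optimization~\cite{WoodSreb19,Mars22} and linear regression~\cite{Shar19}. Those works count all storage and ask whether more than linear memory is needed. We count only the storage beyond the iterate, and ask whether less than linear memory can suffice. We are not aware of an earlier lower bound of this kind for nonconvex stochastic optimization.

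Our proof borrows randomly rotated chain functions from~\cite{Carm20}, and the masking of a gradient coordinate by Bernoulli noise from~\cite{Arje23}. Counting memory states is also a standard device. The new ingredients are a chain with randomly placed turning points, which forces a method onto stretches where the Hessian says nothing about the direction of descent, and an oracle that prevents the method from using its position as storage.

\section{Algorithms}

This section specifies the problems, the oracle, and the class of methods to which our results apply.

\subsection{Problem Description}

We consider the minimization of $f:\R^n\to\R$ starting from $x_1=0$. Vectors carry the Euclidean norm, and tensors carry their norm as multilinear forms. An integer $p\ge2$ is fixed throughout. The letter $C$ denotes positive constants that depend only on $p$ and may change from one occurrence to the next.

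\begin{assumption}\label{ass.f}
The function $f$ is $p$ times continuously differentiable and $f(0)-\finf\le\delta_f$, where $\finf:=\inf f$. For $q\in\{1,\dots,p\}$, the derivative $\nabla^qf$ is Lipschitz continuous with constant $L_q\in(0,\infty]$. Here $L_1<\infty$, and $L_q=\infty$ means that no condition is imposed.
\end{assumption}

\begin{assumption}\label{ass.oracle}
A \emph{gradient call} at $x$ returns $g$ with $\E[g]=\nabla f(x)$ and $\E[\|g-\nabla f(x)\|^2]\le\sigma^2$. A \emph{full call} at $x$ with base point $x'$ returns such a vector $g$, an unbiased estimate of $f(x)-f(x')$, and unbiased symmetric estimates of $\nabla^2f(x),\dots,\nabla^pf(x)$. All estimates other than $g$ have error at most $\tau>0$ almost surely. Each call uses fresh, independent randomness.
\end{assumption}

Each call counts as one sample. The Hessian estimates have norm at most $L_1+\tau$, so these problems meet the conditions placed on the objective and on the estimates in the fully stochastic setting of~\cite{CurtShi19}.

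\subsection{Algorithm Description}

The class of methods is stated as Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{An $(M,\Delta)$-method}\label{alg}
\begin{algorithmic}[1]
\State Draw a random seed $\zeta$, independent of the problem. Set $x_1\gets0$ and $m_1\gets0\in\{0,1\}^M$.
\For{$k=1,2,\dots$}
\State Make one or more calls in sequence, starting with a full call, at points of the form $x_k+v$.
\Statex \hspace{\algorithmicindent}Full calls have base point $x_k$ and $\|v\|\le\Delta$. Gradient calls may use any $v$.
\State Choose a step $s_k\in\R^n$ and a state $m_{k+1}\in\{0,1\}^M$.
\State Set $x_{k+1}\gets x_k+s_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Every choice in iteration $k$, including the decision to end it, is an arbitrary measurable function of $(\zeta,k,m_k)$ and of the answers received so far \emph{in that iteration}. These functions may depend on $n$ and on the constants in the assumptions. The output $\hat x$ after $N$ calls may be any measurable function of $\zeta$ and of all $N$ answers, so averaging and other post-processing are free. The step rule is not given $x_k$. Some such restriction is unavoidable, since a rule that could read $x_k$ could keep any amount of data in its trailing digits.

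TRish is a $(0,0)$-method for every choice of parameter sequences and batch sizes, with any subproblem solver that starts afresh in each iteration. The same holds for sub-sampled Newton, cubic, and tensor steps. An adaptive radius or regularization parameter can be kept in $m_k$, and an acceptance test is covered when $\Delta$ bounds the trial steps. Finally, every method that makes only gradient calls belongs to the class, whatever its memory, since it can be run inside one iteration.

\section{Lower Bound Analysis}

The hard objectives are built from $T$ hidden orthonormal directions, which must be traversed in order. The Hessian reveals each direction near the start of its traversal and again near a turning point, and the objective is affine along the direction in between. The turning point is at one of two random locations. A method that guesses the wrong one lands where only the noisy gradient reveals the direction. Since $M$ bits are too few to remember the direction, the method must then pay for an accurate gradient estimate.

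\subsection{Fundamental Lemmas}\label{sec.fundamental}

We work at unit scale and treat two variants together. Variant~A is used for general objectives and Variant~B for the PL condition. Fix $C^\infty$ functions with the following properties.
\begin{itemize}
\item $\phi:\R\to[-2,2]$ satisfies $\phi(t)=t$ for $|t|\le1$ and $\phi(t)=0$ for $|t|\ge3$.
\item $\chi$ is odd and nondecreasing, with $\chi(t)\ge t$ on $[0,1]$ and $\chi(t)=1$ for $t\ge1$.
\item $\omega_0$ equals $0$ on $[0,1]$ and $1$ on $[6,\infty)$, with $0\le\omega_0'\le\frac14$.
\end{itemize}
Define a set $Z$ and functions $\psi$ and $Q$, with $\psi(0)=0$, as follows.
\begin{itemize}
\item[A.] $Z=60\mathbb Z$; $\psi'=\chi$ on $[-30,30]$ and $\psi'(t+60)=-\psi'(t)$ for all $t$; and $Q=0$.
\item[B.] $Z=\{0\}$; $\psi'=\chi$; and $Q$ is an even $C^\infty$ function with $Q=0$ on $[-60,60]$, $0\le Q''\le1$, and $Q''(t)=1$ for $|t|\ge61$.
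\end{itemize}
Let $\omega(t):=\omega_0(\dist(t,Z))$. For $\beta\in\{20,40\}^T$, define
\begin{equation}\label{eq.h}
h(y):=\sum_{j=1}^T\big(\psi(y_j-\beta_j)+Q(y_j)+\omega(y_{j-1}-\beta_{j-1})\phi(y_j)\big),\qquad y\in\R^T,
\end{equation}
with the conventions $\omega(y_0-\beta_0):=0$ and $y_{T+1}:=0$. For $0\le i\le T$, let $O_i:=\{y:|y_j|<1\text{ for all }j>i\}$. The first lemma collects the properties of this chain.

\begin{lemma}\label{lem.chain}
The following hold for every $\beta$.
\begin{itemize}
\item[(a)] $\inf h=0$ and $h(0)\le40T$. If $y\in O_i$ with $i\le T/2$, then $h(y)\ge8T$. In Variant~A, $h\le62T$.
\item[(b)] $|\partial_jh(y)-Q'(y_j)|\le C$ for all $j$, and $\|\nabla^qh(y)\|\le C$ for $2\le q\le p+1$.
\item[(c)] If $\dist(y_j-\beta_j,Z)>1$ for some $j$, then $\|\nabla h(y)\|\ge\frac12$.
\item[(d)] In Variant~B, $h\le C_{\rm PL}T\|\nabla h\|^2$ for an absolute constant $C_{\rm PL}\ge1$.
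\item[(e)] On $O_i$, the summands of \eqref{eq.h} with $j>i$ add up to
\begin{equation}\label{eq.tail}
(\omega(y_i-\beta_i)-1)\,y_{i+1}+\textstyle\sum_{j>i}\psi(-\beta_j).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) One has $0\le\psi(t)\le|t|$ for all $t$, and $\psi(t)\ge|t|-1$ for $|t|\le59$. If $\phi(y_j)\ne0$, then $\psi(y_j-\beta_j)\ge16$. Hence every summand is nonnegative, and a summand with $|y_j|<1$ is at least $17$. Also $h(\beta)=0$, and $\psi\le60$ in Variant~A.

(b) The first bound follows from
\begin{equation}\label{eq.partial}
\partial_jh(y)=\psi'(y_j-\beta_j)+Q'(y_j)+\omega(y_{j-1}-\beta_{j-1})\phi'(y_j)+\omega'(y_j-\beta_j)\phi(y_{j+1}).
\end{equation}
Separating even and odd $j$ in \eqref{eq.h} writes $\nabla^qh$ as the sum of two block diagonal tensors with bounded blocks. For $q\ge2$, the Cauchy--Schwarz inequality bounds such a tensor by its largest block.

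(c) Take the smallest such $j$. In \eqref{eq.partial}, the first term has modulus one, and the second is zero or has the same sign. The third vanishes, and the fourth has modulus at most $\frac12$.

(d) If $|y_j-\beta_j|\le1$ for all $j$, then only the $\psi$ terms contribute to $h$ and $\nabla h$. Since $\psi(t)\le|t\chi(t)|\le\chi(t)^2$ on $[-1,1]$, it follows that $h\le\|\nabla h\|^2$. Otherwise, $\|\nabla h\|\ge\frac12$ by (c). The $j$th summand is at most $C(1+Q'(y_j)^2)$, and $|Q'(y_j)|\le|\partial_jh|$ by \eqref{eq.partial}. Thus $h\le C(T+\|\nabla h\|^2)\le5CT\|\nabla h\|^2$.

(e) If $|y_j|<1$, then $\psi(y_j-\beta_j)=\psi(-\beta_j)-y_j$, $\phi(y_j)=y_j$, and $\omega(y_j-\beta_j)=1$. Substituting these identities gives \eqref{eq.tail}.
\end{proof}

We next embed the chain in $\R^n$. Fix a budget $N\ge1$, numbers $\theta,\hat\tau\in(0,1]$, and
\begin{equation}\label{eq.R}
R\ge C_0NT^p/\hat\tau,
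\end{equation}
where $C_0\ge8$ is a sufficiently large constant depending only on $p$. Let $U\in\R^{n\times T}$ have orthonormal columns $u_1,\dots,u_T$. For a point $x$, we always write $y=U^\top x$ and $x_\perp=x-Uy$. The objective is
\begin{equation}\label{eq.f}
f(x):=w(x)h(y)+r(x),\qquad w(x):=w_0(\|x_\perp\|/R),\qquad r(x):=R\,r_0(\|x_\perp\|/R).
\end{equation}
In Variant~B, $w_0\equiv1$ and $r_0\equiv0$. In Variant~A, $w_0$ and $r_0$ are fixed $C^\infty$ functions such that $w_0$ and $r_0'$ take values in $[0,1]$ and
\[
w_0=1\text{ on }[0,\tfrac12],\qquad w_0=0\text{ on }[\tfrac34,\infty),\qquad r_0=0\text{ on }[0,\tfrac14],\qquad r_0'=1\text{ on }[\tfrac12,\infty).
\]

To define the oracle, let $\pi(y)$ be the smallest $i$ with $y\in O_i$. Split $\nabla h(y)=a(y)+\bar a(y)$, where
\[
a_j(y):=\partial_jh(y)\ \text{ for }j<\pi(y),\qquad a_j(y):=Q'(y_j)\ \text{ for }j\ge\pi(y).
\]
By Lemma~\ref{lem.chain}(b,e), the vector $\bar a(y)$ is supported on $\{\pi(y),\pi(y)+1\}$ and has norm at most $C$. Let
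\[
S(x):=\{j:|y_j|>\|x_\perp\|/R\},
\]
and let $e(x)$ be the unit vector in the direction of $x-\sum_{j\in S(x)}y_ju_j$, or zero if that vector vanishes. For an array $A$, let $[A]$ be the result of rounding each entry toward zero to a multiple of $1/R$. Write $UA:=\sum A_{j_1\cdots j_q}u_{j_1}\otimes\dots\otimes u_{j_q}$.

Each call draws $z\sim\mathrm{Bernoulli}(\theta)$, and we call it a \emph{leak} if $z=1$. The \emph{coarse} estimates of the gradient, of the $q$th derivative, and of the difference $f(x)-f(x')$ for $\|x-x'\|\le1$ are
\begin{subequations}\label{eq.coarse}
\begin{align}
&U[w(x)a(y)]+\frac z\theta\Big(U[w(x)\bar a(y)]+[r_0'(\|x_\perp\|/R)]\,e(x)\Big),\label{eq.coarse.g}\\
&U[w(x)\nabla^qh(y)]\qquad(2\le q\le p),\\
&\big[w(x')(h(y)-h(U^\top x'))+r(x)-r(x')\big].
\end{align}
\end{subequations}
These have a small bias, which is removed by a rare correction. The call also draws an independent $z'\sim\mathrm{Bernoulli}(1/(20N))$. For a quantity $X$ with coarse estimate $X^\circ$, it returns
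\begin{equation}\label{eq.answer}
X^\circ+20Nz'\,(X-\E[X^\circ]).
\end{equation}
Differences with $\|x-x'\|>1$ will never be requested and may be returned exactly. The next lemma shows that this is an admissible problem.

\begin{lemma}\label{lem.oracle}
The function \eqref{eq.f} satisfies $\finf=0$, $f(0)\le40T$, and $\|\nabla^qf\|\le C$ for $2\le q\le p+1$. In Variant~A, $\|\nabla f(x)\|\ge\frac12$ whenever $\|x_\perp\|\ge R/2$ or $|y_T|<1$. The oracle satisfies Assumption~\ref{ass.oracle} with variance $C/\theta$ and accuracy $\hat\tau$.
\end{lemma}
\begin{proof}
The claims on values follow from Lemma~\ref{lem.chain}(a). In Variant~A, derivatives of $w$ of order $l\ge1$ are bounded by $CR^{-l}$, those of $r$ by $CR^{1-l}$, and $h$ and its derivatives by $CT$. The product rule gives
\begin{equation}\label{eq.product}
\|\nabla^qf(x)-w(x)U\nabla^qh(y)\|\le CT/R\qquad(2\le q\le p+1).
\end{equation}
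In Variant~B the left-hand side is zero. With Lemma~\ref{lem.chain}(b), this bounds $\nabla^qf$. Next, with $w_0'$ and $r_0'$ evaluated at $\|x_\perp\|/R$,
\begin{equation}\label{eq.grad}
\nabla f(x)=w(x)U\nabla h(y)+\big(r_0'+h(y)w_0'/R\big)\,x_\perp/\|x_\perp\|,
\end{equation}
where the second term is zero if $x_\perp=0$. The two terms are orthogonal. In Variant~A, if $\|x_\perp\|\ge R/2$, then the second has norm at least $1-CT/R\ge\frac12$. Otherwise $w(x)=1$, and Lemma~\ref{lem.chain}(c) applies when $|y_T|<1$.

The vector defining $e(x)$ is within $\sqrt T\|x_\perp\|/R$ of $x_\perp$. So, if $x_\perp\neq0$, then $e(x)$ is within $2\sqrt T/R$ of $x_\perp/\|x_\perp\|$. Rounding changes an array by at most $T^{p/2}/R$ in norm. The term $(w(x)-w(x'))h(y)$ omitted from the coarse difference has modulus at most $CT/R$. Together with \eqref{eq.product} and \eqref{eq.grad}, these facts show that every bias $X-\E[X^\circ]$ has norm at most $CT^p/R\le\hat\tau/(20N)$.

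The answers \eqref{eq.answer} are unbiased by construction. The coarse estimates other than \eqref{eq.coarse.g} are deterministic, so the corresponding answers have error at most $\hat\tau$. The vector multiplying $z/\theta$ in \eqref{eq.coarse.g} has norm at most $C$, so the gradient estimate has variance at most $C^2/\theta+\hat\tau^2$.
\end{proof}

For the rest of this subsection, fix an $(M,1)$-method and its seed. In Variant~B, assume that its iterates, query points, and output during $N$ calls have norm at most $R$, whatever answers it receives. Draw $U$ and $\beta$ uniformly and independently. We study the \emph{coarse run}, in which $z'=0$ in every call.

The \emph{symbol} of a call is the list consisting of $z$ and of the rounded quantities in its coarse answer. The two rounded quantities multiplied by $z$ are recorded only for a leak, in which case $S(x)$ is recorded too. Unused arrays are set to zero. A symbol contains at most $CT^p$ rounded numbers, each a multiple of $1/R$ of modulus at most $CR$. Hence all symbols lie in a fixed finite alphabet $\Sigma$ with
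\begin{equation}\label{eq.alphabet}
\log|\Sigma|\le CT^p\log R.
\end{equation}
A symbol \emph{avoids} $j$ if its arrays vanish at all entries having an index equal to $j$ and, for a leak, its set does not contain $j$. In that case the coarse answer can be computed from the symbol, the query point, and the columns of $U$ other than $u_j$. The query point is needed only for a leak.

Given $j$, an iteration number $k\le N$, a state $m$, and a word of at most $N$ symbols that avoid $j$, define a \emph{replay} as follows. Start the method at the beginning of iteration $k$, in state $m$, with its iterate placed at the origin. Answer its calls by decoding the symbols of the word in turn. Let $V_j$ be the set of all iterates and query points generated in all such replays, including those chosen just after the last symbol. For replays of length $N$ from $(1,m_1)$, include the output as well. The following lemma is the only place where the size of the memory matters.

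\begin{lemma}\label{lem.replay}
If $n\ge CR^2(M+NT^p\log R)$ with $C$ sufficiently large, then the event
\[
\Gcal:=\big\{\,|u_j^\top v|\le\|v_\perp\|/(4R)\ \text{ for all $j$ and all $v\in V_j$}\,\big\},
\]
which depends only on $U$, has probability at least $19/20$.
\end{lemma}
\begin{proof}
The set $V_j$ is determined by the columns other than $u_j$, and
\[
|V_j|\le(2N+3)\,N\,2^M(|\Sigma|+1)^N.
\]
Given those columns, $u_j$ is uniform on the unit sphere of their orthogonal complement, a space of dimension $n-T+1$. Let $v'$ be the projection of $v\in V_j$ onto this space. A uniform unit vector in $\R^l$ has first coordinate exceeding $t$ with probability at most $e^{-lt^2/2}$~\cite[Lemma~2.2]{Ball97}. Therefore $|u_j^\top v|\le\|v'\|/(5R)$, except with probability $2\exp(-(n-T)/(50R^2))$. When this bound holds,
\[
\|v_\perp\|^2=\|v'\|^2-(u_j^\top v)^2\ge\tfrac{16}{25}\|v'\|^2,
\]
which gives the inequality in $\Gcal$. A union bound over $j$ and $v$, with \eqref{eq.alphabet}, completes the proof.
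\end{proof}

We now measure progress. A gradient call at $x$ is \emph{active} if $\|x_\perp\|\le R$, and a full call in iteration $k$ is active if $\|(x_k)_\perp\|\le R$. The \emph{points} of a call are its query point and, for a full call, its base point. The points of an active call satisfy $\|x_\perp\|\le R+1$. Inactive calls occur only in Variant~A, and $w$ vanishes at their points. Their symbols therefore have zero arrays and do not depend on $\beta$.

Define the \emph{level} $J_t$ after $t$ calls, starting from $J_0=0$. We say that call $t$ is made at level $i=J_{t-1}$. It is a \emph{hit} if $i\ge1$ and it is an active full call whose query point satisfies $\dist(y_i-\beta_i,Z)\le6$. Set $J_t=\min\{i+1,T\}$ if the call is a leak or a hit, and $J_t=i$ otherwise. The next lemma says that directions above the current level remain hidden.

\begin{lemma}\label{lem.level}
On $\Gcal$, for every $t\le N$, the first $t$ symbols avoid all $j>J_t$. The points of an active call made at level $i$ satisfy $y\in O_i$. If $\|\hat x_\perp\|\le R$, then $U^\top\hat x\in O_{J_N}$.
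\end{lemma}
\begin{proof}
Suppose that the first $t-1$ symbols avoid all $j>i:=J_{t-1}$. Since $x_1=0$, the run so far is a replay from $(1,m_1)$ for each such $j$. The points of call $t$ thus lie in $V_j$ and satisfy $|y_j|\le\|x_\perp\|/(4R)$. In particular, $S(x)\subseteq\{1,\dots,i\}$. If the call is inactive, it follows that its symbol avoids all $j>i$.

If the call is active, then its points satisfy $y\in O_i$. Hence $a(y)$ involves only indices up to $i$. The vector $\bar a(y)$ involves only indices up to $i+1$ and is recorded only for a leak. By \eqref{eq.tail}, the derivatives of $h$ of order two or more involve only indices up to $i+1$. They involve $i+1$ only if $i\ge1$ and $\dist(y_i-\beta_i,Z)\le6$, in which case a full call is a hit. So the new symbol avoids all $j>J_t$, which completes the induction. The claim on $\hat x$ follows from the replay of all $N$ symbols.
\end{proof}

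Our main lemma shows that, in expectation, hits contribute no more progress than leaks.

\begin{lemma}\label{lem.trap}
For every $U\in\Gcal$, the coarse run satisfies $\E[J_N\mid U]\le2\theta N$.
\end{lemma}
\begin{proof}
Let $I:=\{t:|t|\ge5\}$ in Variant~A and $I:=[5,50]$ in Variant~B. Fix $i\in\{1,\dots,T-1\}$. The \emph{commitment} at level $i$, if there is one, is the first active full call made at level $i$ whose base point satisfies $u_i^\top x_k\in I$. It is \emph{lucky} if $\dist(u_i^\top x_k-\beta_i,Z)<10$.

We begin with two observations. First, the base point of a hit at level $i$ satisfies $\dist(u_i^\top x_k-\beta_i,Z)\le7$, so $u_i^\top x_k\in I$. Thus the commitment occurs no later than the hit. Second, the commitment is the first call of its iteration. Indeed, that first call is an active full call with the same base point. Since $|u_i^\top x_k|\ge5$, Lemma~\ref{lem.level} shows that it is made at level at least $i$, and hence at level exactly $i$.

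\emph{Step 1: after an unlucky commitment, only a leak can end level $i$.} Suppose that the commitment opens iteration $k$ and is unlucky. Consider the calls from the commitment onward that precede the next leak. We show by induction that their symbols avoid $i$ and that none is a hit.

Assume this for the earlier such calls, and let $x$ be the next query point. Decoding the earlier symbols does not require the query points. The run since the start of iteration $k$ is therefore a replay from $(k,m_k)$, translated by $x_k$, and so $x-x_k\in V_i$. If the call is inactive, there is nothing to prove. If it is active, then $y\in O_i$ by Lemma~\ref{lem.level}, and $\Gcal$ gives
\[
|y_i-u_i^\top x_k|\le\frac{2R+1}{4R}<1.
\]
Consequently $|y_i|>4$ and $\dist(y_i-\beta_i,Z)>9$, and $|y_i|<51$ in Variant~B. Near $y_i$, the functions $\phi$ and $Q$ vanish, $\omega(\cdot-\beta_i)$ equals one, and $\psi(\cdot-\beta_i)$ is affine. Hence $\partial_ih$ is constant near $y$, so derivatives of order two or more do not involve the index $i$. Moreover, $\pi(y)=i$ and $a_i(y)=Q'(y_i)=0$. The symbol avoids $i$ and the call is not a hit, as claimed.

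\emph{Step 2: the commitment is made independently of $\beta_i$.} Fix all leak variables and all $\beta_j$ with $j\ne i$, and compare the runs with $\beta_i=20$ and $\beta_i=40$. We claim that they agree until a commitment or a leak occurs at level $i$. Inactive calls do not involve $\beta$, and an earlier active call falls in one of three cases.
\begin{itemize}
\item[] \emph{Case 1.} The call is made at a level $i'<i$. Its points satisfy $y\in O_{i'}$. On this set, by \eqref{eq.tail}, changing $\beta_i$ changes $h$ by an additive constant, which does not affect \eqref{eq.coarse}.
\item[] \emph{Case 2.} It is a gradient call at level $i$ and is not a leak. Since $\pi(y)\le i$, formula \eqref{eq.partial} shows that $a(y)$ does not depend on $\beta_i$.
\item[] \emph{Case 3.} It is a full call at level $i$ with $u_i^\top x_k\notin I$ and is not a leak. The $i$th coordinates of its two points lie together in $(-6,6)$ in Variant~A, and together in $(-\infty,6)$ or in $(49,\infty)$ in Variant~B. On each of these intervals, $\omega(\cdot-\beta_i)=1$ and $\psi(\cdot-\beta_i)$ is affine with a slope that does not depend on $\beta_i$. Again $h$ changes only by a constant, and the call is a hit in neither run.
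\end{itemize}
In each case the two runs receive the same answer and have the same level. If a leak ends level $i$ before a commitment, then neither run commits at that level. Thus the existence of the commitment and its base point do not depend on $\beta_i$. The sets $20+Z$ and $40+Z$ are at distance $20$, so at most one value of $\beta_i$ makes the commitment lucky. Therefore,
\[
\P[\text{lucky commitment at level $i$}\mid U]\le\tfrac12\,\P[J_N\ge i\mid U].
\]

\emph{Step 3: counting.} Level $0$ can be ended only by a leak. By Step~1 and the first observation, any other level that is not ended by a leak can be ended only if it has a lucky commitment. Hence
\[
\E[J_N\mid U]\le\theta N+\tfrac12\sum_{i\ge1}\P[J_N\ge i\mid U]=\theta N+\tfrac12\E[J_N\mid U],
\]
and the result follows.
\end{proof}

Combining the preceding lemmas gives the lower bound at unit scale.

\begin{lemma}\label{lem.unit}
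Suppose that $1\le N\le T/(40\theta)$, that \eqref{eq.R} holds, and that $n$ is as in Lemma~\ref{lem.replay}. Consider any $(M,1)$-method, confined in Variant~B to the ball of radius $R$. Then there exist $U$ and $\beta$ such that, with probability at least $4/5$, the output after $N$ calls satisfies $\|\nabla f(\hat x)\|\ge\frac12$ in Variant~A and $f(\hat x)\ge8T$ in Variant~B.
\end{lemma}
\begin{proof}
Fix the seed. The actual run differs from the coarse run with probability at most $1/20$, and $\Gcal$ fails with probability at most $1/20$. On $\Gcal$, Lemma~\ref{lem.trap} and Markov's inequality give $\P[J_N>T/2\mid U]\le1/10$. Outside these three events, Lemma~\ref{lem.level} shows that either $\|\hat x_\perp\|>R$, which is possible only in Variant~A, or $U^\top\hat x\in O_i$ for some $i\le T/2$. The stated inequalities then follow from Lemma~\ref{lem.oracle} and Lemma~\ref{lem.chain}(a). Averaging over the seed and selecting $(U,\beta)$ completes the proof.
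\end{proof}

To pass to general constants, we replace $f$ by $A\lambda f(\cdot/\lambda)$ for some $A,\lambda>0$, and scale the oracle accordingly. Derivatives of order $q\ge0$ are multiplied by $A\lambda^{1-q}$. An $(M,\Delta)$-method for the scaled problem yields an $(M,1)$-method for the original one whenever $\Delta\le\lambda$. By Lemma~\ref{lem.oracle}, the scaled oracle satisfies Assumption~\ref{ass.oracle} if we take
\begin{equation}\label{eq.scaling}
\theta=CA^2/\sigma^2\qquad\text{and}\qquad\hat\tau=\min\big\{1,\ \tau/(A\max\{\lambda,\lambda^{1-p}\})\big\},
\end{equation}
provided that $\theta\le1$.

\subsection{General (nonconvex) objective functions}

Our main theorem is stated in terms of the length
\[
\ell:=\max\Big\{\Delta,\ \max_{1\le q\le p}(\eps/L_q)^{1/q}\Big\}.
\]
It places no restriction on the steps or on the output.

\begin{theorem}\label{th.main}
There is a constant $C_*$, depending only on $p$, with the following property. Let $\tau>0$, $\sigma\ge C_*\eps$, and $\delta_f\ge C_*\eps\ell$. Then there is a number $\Lambda$, bounded by a polynomial in $\sigma/\eps$, $\delta_f/(\eps\ell)$, and $\eps\max\{\ell,\ell^{1-p}\}/\tau$, such that the following holds whenever $n\ge\Lambda(M+1)$. For every $(M,\Delta)$-method that makes at most
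\begin{equation}\label{eq.main}
\frac1{C_*}\cdot\frac{\delta_f\,\sigma^2}{\eps^3\,\ell}
\end{equation}
calls, there is a problem on $\R^n$ satisfying Assumptions~\ref{ass.f} and~\ref{ass.oracle} for which $\P[\|\nabla f(\hat x)\|\le\eps]\le1/5$.
\end{theorem}
\begin{proof}
Use Variant~A with $A=4\eps$ and $\lambda=C_1\ell$, where $C_1\ge1$. By Lemma~\ref{lem.oracle}, the $q$th derivative of the scaled objective is Lipschitz continuous with constant $4C\eps\lambda^{-q}$. This is at most $L_q$ for all $q\le p$ if $C_1$ is large enough. Take $T=\lfloor\delta_f/(160\eps\lambda)\rfloor$, so that the initial gap is at most $\delta_f$, and choose $\theta$ and $\hat\tau$ by \eqref{eq.scaling}.

If $C_*$ is large enough, then $T\ge1$, $\theta\le1/40$, and $N:=\lfloor T/(40\theta)\rfloor$ is at least \eqref{eq.main}. A method that makes fewer than $N$ calls can be padded with calls that it ignores. Choose $R$ to satisfy \eqref{eq.R} with equality, and let $\Lambda=CR^2NT^p\log R$. Lemma~\ref{lem.unit} now shows that the scaled gradient at $\hat x$ has norm at least $2\eps$ with probability at least $4/5$.
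\end{proof}

Since $\Lambda$ does not depend on $n$ or $M$, the theorem applies for all large $n$ to any family of methods with $M=o(n)$. The accuracy $\tau$ affects only the dimension at which the bound takes hold. When $\Delta=0$ and only the gradient is required to be Lipschitz continuous, \eqref{eq.main} is of order $L_1\delta_f\sigma^2/\eps^4$, which is the complexity of SG.

\subsection{Objective functions satisfying the Polyak--\L{}ojasiewicz condition}

Under the PL condition, one may hope that Hessians remove the condition number from the leading term of the complexity. We show that sublinear memory does not allow this either, at least for methods that remain in a bounded set.

\begin{assumption}\label{ass.PL}
For some $c>0$, one has $2c(f(x)-\finf)\le\|\nabla f(x)\|^2$ for all $x\in\R^n$.
\end{assumption}

Write $\kappa:=L_1/c$ and $\nu:=\sigma^2/(c\eps)$, where $\eps$ is now a tolerance on the optimality gap.

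\begin{theorem}\label{th.PL}
There is a constant $C_*$, depending only on $p$, with the following property. Let $\kappa,\nu\ge C_*$, $\tau,B>0$, $\Delta\le\sqrt{c\eps}/L_1$, $\delta_f=20\eps$, and $L_q=\infty$ for $q\ge2$. Then there is a number $\Lambda$, independent of $n$ and $M$, such that the following holds whenever $n\ge\Lambda(M+1)$. Consider any $(M,\Delta)$-method that makes at most $\kappa\nu/C_*$ calls and whose iterates, query points, and output have norm at most $B$ whatever answers it receives. There is a problem on $\R^n$ satisfying Assumptions~\ref{ass.f}, \ref{ass.oracle}, and~\ref{ass.PL} for which $\P[f(\hat x)-\finf\le\eps]\le1/5$.
\end{theorem}
\begin{proof}
Use Variant~B with $A=\sqrt{C_{\rm PL}c\eps}$ and $\lambda=C_1A/L_1$. Here $C_1\ge1$ is large enough that the scaled gradient is $L_1$-Lipschitz. Then $\Delta\le\lambda$. Let $T=\lfloor\kappa/(2C_1C_{\rm PL})\rfloor$, which is positive for large $C_*$. By Lemma~\ref{lem.chain}(d), the scaled objective satisfies
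\[
f\le(C_{\rm PL}T\lambda/A)\|\nabla f\|^2\le\|\nabla f\|^2/(2c),
\]
so Assumption~\ref{ass.PL} holds. Moreover, $A\lambda T\in[\eps/4,\eps/2]$, so the initial gap is at most $20\eps$.

Choose $\theta$ and $\hat\tau$ by \eqref{eq.scaling}, so that $\theta=C/\nu$. For large $C_*$, one has $\theta\le1/40$ and $N:=\lfloor T/(40\theta)\rfloor\ge\kappa\nu/C_*$. Take $R\ge B/\lambda$ satisfying \eqref{eq.R}, and let $\Lambda=CR^2NT^p\log R$. By Lemma~\ref{lem.unit}, the gap at $\hat x$ is at least $8A\lambda T\ge2\eps$ with probability at least $4/5$.
\end{proof}

The boundedness condition holds for any method that has a maximum step length independent of $n$, samples within that distance of its iterates, and outputs a convex combination of its iterates.

\section{Complexity Analysis}

We now show that the lower bounds are attained, and that they cease to hold once a vector can be stored. The algorithms are adaptations of known ones. We include proofs because we need their dependence on $M$, $\Delta$, and $\tau$. The first combines a fixed trust region radius, as in the complexity analysis of~\cite{CurtShi19}, with a regularized Taylor model in the spirit of~\cite{Birg17}.

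\begin{theorem}\label{th.memoryless}
Suppose that Assumptions~\ref{ass.f} and~\ref{ass.oracle} hold with $\sigma\ge\eps$. Let $q\le p$ satisfy $L_q<\infty$, let $\rho:=(\eps/(200L_q))^{1/q}$, and suppose that $\tau\sum_{j=2}^q\rho^{j-1}\le\eps/200$. Then a $(0,0)$-method attains $\|\nabla f(\hat x)\|\le\eps$ with probability at least $4/5$ using $\Ocal((1+\delta_f/(\eps\rho))\,\sigma^2/\eps^2)$ calls.
\end{theorem}
\begin{proof}
In iteration $k$, make $\lceil(200\sigma/\eps)^2\rceil$ full calls at $x_k$. Let $G_1$ be the average of the gradient estimates, and let $G_2,\dots,G_q$ be the higher derivative estimates from the first call. With $P_k(s):=\sum_{j=1}^qG_j[s,\dots,s]/j!$, let $s_k$ be a global solution of
\[
\min_s\ P_k(s)+\frac{\eps}{4\rho}\|s\|^2\quad\text{subject to}\quad\|s\|\le\rho.
\]
By Taylor's theorem, $E_k:=\sup_{\|s\|\le\rho}\|\nabla f(x_k+s)-\nabla P_k(s)\|$ satisfies $\E[E_k]\le3\eps/200\le\eps/60$. Integration along the step gives $f(x_{k+1})-f(x_k)\le P_k(s_k)+\rho E_k$, and $P_k(s_k)\le0$ always.

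If $\|s_k\|<\rho$, then $\|\nabla P_k(s_k)\|\le\eps/2$, and so $\|\nabla f(x_{k+1})\|\le\eps/2+E_k$. If $\|s_k\|=\rho$, then $P_k(s_k)\le-\eps\rho/4$. Summing over $K=\lceil40\delta_f/(\eps\rho)\rceil$ iterations yields
\[
\frac1K\sum_{k=1}^K\P[\|s_k\|=\rho]\le\frac{4\delta_f}{\eps\rho K}+\frac1{15}\le\frac16.
\]
Also $\P[E_k>\eps/2]\le1/30$. The output $x_{k+1}$, with $k$ uniform in $\{1,\dots,K\}$, therefore fails with probability at most $1/5$.
\end{proof}

The second algorithm carries a gradient estimate along its path by means of Hessian-vector products~\cite{Arje20,TranCutk21}. As in~\cite{Sale22}, the Hessian is sampled at a random point of each step. Define
\[
N_0:=\frac{\sigma^2+\delta_fL_1}{\eps^2}+\frac{\delta_f\sigma\tau}{\eps^3}+\min\left\{\frac{\delta_f\sigma L_1}{\eps^3},\ \frac{\delta_f\sqrt{\sigma L_2}}{\eps^2}\right\}.
\]

\begin{theorem}\label{th.memory}
Suppose that Assumptions~\ref{ass.f} and~\ref{ass.oracle} hold with $\sigma\ge\eps$. Then $\|\nabla f(\hat x)\|\le\eps$ is attained with probability at least $4/5$ by each of the following:
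\begin{itemize}
\item[(a)] an $(M,0)$-method with $M=\Ocal(n\log(2+\sigma/\eps+\delta_fL_1/\eps^2))$, using $\Ocal(N_0)$ calls;
\item[(b)] for any $\Delta\ge\eps/L_1$, a $(0,\Delta)$-method using $\Ocal(N_0+\delta_f\sigma^2/(\eps^3\Delta))$ calls.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\eps_0:=\eps/40$, $\alpha:=\eps_0^2/(4\sigma^2)$,
\[
\rho:=\min\left\{\frac{\eps_0}{L_1},\ \frac{\alpha\sigma}{2\tau},\ \max\left\{\frac{\alpha\sigma}{2L_1},\sqrt{\frac{\alpha\sigma}{2L_2}}\right\}\right\},\qquad K:=\left\lceil\frac{\delta_f}{\rho\eps_0}\right\rceil=\Ocal(N_0).
\]
Within distance $K\rho$ of the origin, $\|\nabla f\|\le G:=\sqrt{2L_1\delta_f}+L_1K\rho$. Fix an $(\alpha\eps_0/4)$-net of the ball of radius $G$ with at most $(1+8G/(\alpha\eps_0))^n$ elements. Let $\Pi$ project onto this ball and then round to the net.

Set $\bar x_1=0$, and obtain $v_1$ by applying $\Pi$ to the average of $\lceil1/\alpha\rceil$ gradient estimates at $\bar x_1$. For $k\le K$, let
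\[
d_k=-\rho\,v_k/\|v_k\|,\qquad\bar x_{k+1}=\bar x_k+d_k,\qquad v_{k+1}=\Pi\big((1-\alpha)(v_k+H_kd_k)+\alpha g_k\big),
\]
with $d_k=0$ if $v_k=0$. Here $H_k$ is a Hessian estimate at $\bar x_k+t_kd_k$, where the $t_k$ are independent and uniform on $[0,1]$, and $g_k$ comes from a separate gradient call at $\bar x_{k+1}$.

Let $e_k:=v_k-\nabla f(\bar x_k)$. We claim that $\E[\|e_k\|^2]\le\eps_0^2$ for all $k$. This holds for $k=1$, since $\sigma\sqrt\alpha+\alpha\eps_0/4\le\eps_0$. Given the past, $H_kd_k$ has mean $\nabla f(\bar x_{k+1})-\nabla f(\bar x_k)$ and root mean square deviation at most
\[
\rho\,(\tau+\min\{L_1,L_2\rho\})\le\alpha\sigma.
\]
If the claim holds for $k$, then the mean square error of the argument of $\Pi$ is at most
\[
(1-\alpha)^2\eps_0^2+2\alpha^2\sigma^2\le(1-\alpha/2)\eps_0^2\le(1-\alpha/4)^2\eps_0^2.
\]
Projection does not increase the error, and rounding adds at most $\alpha\eps_0/4$ to its norm. This proves the claim. Next,
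\[
f(\bar x_{k+1})\le f(\bar x_k)-\rho\|\nabla f(\bar x_k)\|+2\rho\|e_k\|+\tfrac12L_1\rho^2.
\]
Summation gives $\frac1K\sum_{k=1}^K\E[\|\nabla f(\bar x_k)\|]\le4\eps_0=\eps/10$. By Markov's inequality, stopping at a uniformly random $\bar x_k$ succeeds with probability at least $9/10$.

For (a), use one iteration to compute $v_1$, and then take the points $\bar x_k+t_kd_k$ as the iterates. The numbers $t_k$ are part of the seed, and the state is the index of $v_k$ in the net. The offset $(1-t_k)d_k$ of the gradient call and the step $(1-t_k)d_k+t_{k+1}d_{k+1}$ can both be computed within the iteration. The size of the net gives the stated bound on $M$.

For (b), perform $\lfloor\Delta/\rho\rfloor$ steps of the recursion within each iteration, and begin each iteration by recomputing $v_k$ from $\lceil1/\alpha\rceil$ fresh estimates. The bound on $e_k$ is unaffected, all full calls are within distance $\Delta$ of the iterate, and no state is needed. There are $\Ocal(1+\delta_f/(\eps\Delta))$ iterations, which gives the stated number of calls.
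\end{proof}

We can now state the conclusions announced in the introduction. By the \emph{complexity with sublinear memory} we mean the least number of calls with which some $(M,\Delta)$-method succeeds with probability at least $4/5$ on every admissible problem, when $n\ge\Lambda(M+1)$.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{th.main}, the complexity with sublinear memory is $\Theta(\delta_f\sigma^2/(\eps^3\ell))$ in each of the following situations.
\begin{itemize}
\item[(a)] $\Delta=0$ and $\tau$ is sufficiently small.
\item[(b)] $L_q=\infty$ for $q\ge2$, $\tau\le L_1$, and $\Delta\le\sigma/L_1$.
\item[(c)] $L_2<\infty$, $L_q=\infty$ for $q\ge3$, $\tau\le\eps$, and $\eps$ is sufficiently small. In this case the implied constants may depend on $(\delta_f,\sigma,L_1,L_2)$.
\end{itemize}
With the memory in Theorem~\ref{th.memory}(a) and $\Delta=0$, the number of calls needed is $\Ocal(\sigma^2/\eps^2+\delta_f\sigma L_1/\eps^3)$ in (b) and $\Ocal(\eps^{-2})$ in (c).

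For the problems in Theorem~\ref{th.PL}, a bounded $(0,0)$-method succeeds with $\Ocal(\kappa\nu)$ calls. If $\tau\le L_1$, then a bounded $(M,0)$-method with $M=\Ocal(n\log(\kappa\nu))$ succeeds with $\Ocal(\nu+\kappa\sqrt\nu)$ calls.
\end{corollary}
\begin{proof}
The lower bounds are given by Theorem~\ref{th.main}. For (a), apply Theorem~\ref{th.memoryless} with the $q$ that maximizes $(\eps/L_q)^{1/q}$. The same argument covers (b) and (c) when $\Delta<\ell$. When $\Delta=\ell$, apply Theorem~\ref{th.memory}(b) and note that $N_0=\Ocal(\delta_f\sigma^2/(\eps^3\Delta))$. In (b), this follows from $\Delta\le\sigma/L_1$ and $\eps\Delta\le\delta_f$. In (c), it follows from $N_0=\Ocal(\eps^{-2})$ and $\eps\Delta\le\delta_f$. The bounds with memory are instances of Theorem~\ref{th.memory}(a).

Under Assumption~\ref{ass.PL}, a gradient norm of at most $\sqrt{2c\eps}$ implies a gap of at most $\eps$. The last two claims follow from Theorem~\ref{th.memoryless} with $q=1$ and from Theorem~\ref{th.memory}(a), applied with this tolerance and $\delta_f=20\eps$. Both methods stay within distance $K\rho$ of the origin, which does not depend on $n$.
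\end{proof}

\section{Conclusion}

We have determined the worst-case sample complexity of methods that sample accurate higher derivatives at their iterates and pass sublinear memory between iterations. With a Lipschitz gradient, no such method improves on SG by more than a constant factor. This explains why the fully stochastic guarantees for second-order TRish could not have been of a better order. An improvement requires either a state whose size is linear in the dimension, or iterations that combine Hessians over distances much longer than a gradient step.

The results have several limits. The lower bounds need $\tau>0$, and they use a general stochastic oracle whose estimates need not be derivatives of a common sample function. The factor $\Lambda$ is a large polynomial, so the memory threshold is located sharply in $n$ but not in $\eps$. We do not know the complexity when a fixed small fraction of a vector can be stored. We also do not know whether two full calls at distant points in each iteration can replace memory, or whether the boundedness condition in Theorem~\ref{th.PL} can be removed.

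\end{document}
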